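# Linear estimation over Sobolev balls in Gaussian regression: the factor 1.25 for arbitrary designs and a remainder of exact order 1/n for quasi-uniform designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean integrated squared error over a Sobolev ball in fixed design regression with Gaussian errors, when the regularity, the radius and the noise level are known. For every sample size and every design with finite minimax risk, the best linear unbiased predictor of a suitable mixed effect model has a maximal risk at most 1.25 times the minimax risk over all estimators. Its excess risk is also at most an absolute multiple of the linear risk of the hardest one-dimensional subproblem. For a wavelet Sobolev ball on $[0,1]$ and a design density bounded above and away from zero, we show that this excess is of exact order $1/n$. For any fixed density of this kind we give a wavelet estimator, computed in $O(n)$ operations, that is asymptotically minimax, constant included. It comes within $O(1/n)$ of the minimax risk if the density belongs to $H^{1/2}$.

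*AMS subject classifications:* 62G08; 62G20; 62C20; 62J07

*Keywords:* Wavelets; Nonequispaced design; BLUP; Pinsker's theorem; Ibragimov–Hasminskii constant

## 1. Introduction and problem statement

We observe

$$Y_i=f(t_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the design $(t_i)$ is deterministic, $\sigma>0$ is known and the $\varepsilon_i$ are independent standard normal variables. The function $f$ belongs to a Sobolev ball $\mathcal F$ of known regularity $s$ and radius $L>0$. Write $\mathrm{MISE}(\hat f,f)=\mathbb E\|\hat f-f\|_{L_2}^2$ and

$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm{MISE}(\hat f,f),\qquad R_n^{\rm lin}=\inf_{\hat f\text{ linear}}\sup_{f\in\mathcal F}\mathrm{MISE}(\hat f,f).$$

The risk of a linear estimator involves only two moments of the errors. Our upper bounds for linear estimators therefore remain valid for centred uncorrelated errors of unit variance.

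Angelini, De Canditiis and Leblanc [2] identified a penalized wavelet estimator on $[0,1]$ with the best linear unbiased predictor (BLUP) of a mixed effect model, and approximated it at cost $O(n)$. Their Theorem 5.1 states that the approximation has MISE $O(n^{-2s/(2s+1)})$ for $s>1/2$. It assumes that the design comes from a known density $h\in H^{s-1}$, bounded above and away from zero. This is optimality up to an unspecified factor. Further results on rates, for irregular designs or for all noise levels, are in [4, 6, 8, 13].

Exact constants originate with Pinsker [19], who proved that linear estimators are asymptotically minimax over ellipsoids in white noise. His theorem was carried over to regression for equispaced, regular and random designs in [17, 11, 10]. Second order terms in the sequence model are studied in [1, 5]. The lower bounds for Sobolev balls known to us use a product prior that is shrunk until it nearly fits in the ellipsoid. On $[0,1]$ this leaves a remainder of order at least $D^{1/2}/n$, where $D=n^{1/(2s+1)}$.

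In finite samples, Donoho, Liu and MacGibbon [9] proved that linear estimators lose at most a factor $1.25$ over an ellipsoid. Their argument needs a basis in which the constraint, the loss and the information are all diagonal. A nonequispaced design generally admits no such basis. For arbitrary observation matrices, Juditsky and Nemirovski [12] obtained logarithmic factors over a wide family of convex sets. Pathak, Wainwright and Xiao [18] obtained the factor $4$ over ellipsoids, allowing the matrix to be random. That is the best general constant known to us.

We prove three results.

First, for every $n$ and every design with $R_n<\infty$, in any dimension,

$$R_n^{\rm lin}\le\min\{1.25\,R_n,\ R_n+C_0\varrho_n\}. \tag{2}$$

Here $C_0$ is an absolute constant and $\varrho_n$ is the linear risk of the hardest one-dimensional subproblem. The risk $R_n^{\rm lin}$ is attained by a BLUP. To our knowledge the additive bound is new even in the sequence model.

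Second, we modify the fast estimator of [2]. For the wavelet ball used there and any fixed measurable design density bounded above and away from zero, the new estimator $\check f$ has maximal risk $(1+o(1))R_n$. If $h\in H^{1/2}$, then

$$\sup_{f\in\mathcal F}\mathrm{MISE}(\check f,f)=R_n+O(1/n).$$

The cost is still $O(n)$, and $h$ need not be known.

Third, for the same ball and every density bounded above and away from zero, $R_n^{\rm lin}-R_n$ is of exact order $1/n$. Hence no linear estimator has a remainder of smaller order.

Section 2 fixes the notation. Section 3 describes the linear minimax estimator through a regularization problem. Section 4 gives its mixed model interpretation and the bound (2). Section 5 treats the fast estimator and the order of the remainder. All proofs are in Appendix A.

## 2. Wavelets and Sobolev balls

### 2.1. Orthogonal wavelets on the interval

We use a $C^1$ orthonormal basis $\{\varphi_{J,k}\}\cup\{\psi_{j,k}:j\ge J\}$ of $L_2[0,1]$ from [7], with $J$ fixed and $2^j$ functions at level $j$. The functions $\varphi_{j,k}$ and $\psi_{j,k}$ are supported within distance $C2^{-j}$ of $k2^{-j}$. They are bounded by $C2^{j/2}$, and their derivatives by $C2^{3j/2}$.

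Let $V_j$ be the span of the $\varphi_{j,k}$ and $P_j$ the orthogonal projector onto $V_j$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ serve both for $L_2$ and for Euclidean spaces.

### 2.2. Balls in a reproducing kernel Hilbert space

Put $Tf=(f(t_1),\dots,f(t_n))^\top$. The theorems of Sections 3 and 4 need only the following assumption.

**(H)** $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ is an infinite-dimensional reproducing kernel Hilbert space whose inclusion in the $L_2$ space of the loss is injective and compact. The space $\mathcal H_0$ has finite dimension, possibly zero, and $T$ is injective on $\mathcal H_0$.

If $T$ is not injective on $\mathcal H_0$, then $R_n=\infty$. We write $|f|$ for the norm of the component of $f$ in $\mathcal H_1$ and $[f,g]$ for the associated semi-inner product. The ball is

$$\mathcal F=\{f\in\mathcal H:|f|\le L\}.$$

This framework covers $H^s([0,1]^d)$ for every real $s>d/2$, with any equivalent Hilbert norm. By the *wavelet case* we mean the setting of [2]:

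$$d=1,\qquad s>1/2,\qquad \mathcal H_0=V_J,\qquad |f|^2=\sum_{j\ge J}\sum_k2^{2js}\langle f,\psi_{j,k}\rangle^2.$$

Then $\mathcal H=H^s[0,1]$ if the regularity of the wavelets exceeds $s$.

### 2.3. One-dimensional problems

Suppose that $Z\sim N(\theta,1)$ with $|\theta|\le\tau$. The minimax quadratic risk is the Bayes risk of some prior on $[-\tau,\tau]$, and the linear minimax risk is $\tau^2/(1+\tau^2)$. The supremum over $\tau$ of the ratio of the second risk to the first is the Ibragimov–Hasminskii constant $c^*$. It satisfies $c^*\le1.25$; see [9].

In model (1), define

$$\varrho_n=\sup_{f\in\mathcal H\setminus\{0\}}\frac{\|f\|^2}{L^{-2}|f|^2+\sigma^{-2}\|Tf\|^2}. \tag{3}$$

This is the supremum of the linear minimax risks of the segments $[-f,f]\subset\mathcal F$.

## 3. Regularization approach

Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto $(T\mathcal H_0)^\perp$.

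**Theorem 3.1.** *Assume (H). There is a unique linear estimator $f^*=AY$ with maximal risk $R_n^{\rm lin}$. Put $B=I-AT$ and $\kappa=\sup_{|f|\le1}\|Bf\|^2$. Then $\kappa>0$, and there are orthonormal $e_1,\dots,e_M\in\mathcal H_1$ and positive $\lambda_1,\dots,\lambda_M$ with sum $L^2$ for which the following hold.*

(i) *Among the functions $f=\mu+\sum_l\theta_le_l$ with $\mu\in\mathcal H_0$, the estimator $f^*$ minimizes*

$$\frac1{\sigma^2}\sum_{i=1}^n(Y_i-f(t_i))^2+\sum_{l=1}^M\frac{\theta_l^2}{\lambda_l}. \tag{4}$$

(ii) *The functions $b_l=Be_l/\sqrt\kappa$ are orthonormal in $L_2$. With $x_l=\Pi Te_l/\sigma$, we have for all $f\in\mathcal H$ and $y\in\mathbb R^n$*

$$\langle Bf,b_l\rangle=\sqrt\kappa\,[f,e_l],\qquad \sigma A\Pi y=\sqrt\kappa\sum_l\lambda_l\langle x_l,y\rangle b_l. \tag{5}$$

(iii) *Put $r_0=\sigma^2\|A(I-\Pi)\|_{\rm HS}^2$ and $r_l=\kappa\lambda_l(1+\lambda_l\|x_l\|^2)$ for $l\ge1$. Then*

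$$R_n^{\rm lin}=r_0+\sum_{l=1}^Mr_l,\qquad \max_{l\ge1}r_l\le\varrho_n,\qquad \sigma^2\|A\|^2\le\varrho_n.$$

Section A.1 contains the proof. In finite dimension, the description of a linear minimax estimator by a least favourable covariance is classical; see Läuter [14] and [12, 18]. The feature we exploit is the double orthogonality: the $e_l$ are orthonormal for the constraint, and the $b_l$ are orthonormal for the loss. It takes the place of a common diagonalization. The vectors $x_l$ need not be orthogonal.

## 4. Mixed model approach

Consider the mixed effect model

$$f=\mu+\sum_{l=1}^M\theta_le_l. \tag{6}$$

The fixed effect $\mu\in\mathcal H_0$ is unknown. The random effects $\theta_l\sim N(0,\lambda_l)$ are independent of each other and of the errors. As in [2], a linear unbiased predictor is a BLUP if it has the least mean squared error at each point among all such predictors.

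**Theorem 4.1.** *Assume (H). For every $n$, $\sigma$ and $L$:*

(i) *$f^*$ is the BLUP in model (6);*

(ii) *$R_n^{\rm lin}\le c^*R_n\le1.25\,R_n$;*

(iii) *$R_n^{\rm lin}\le R_n+C_0\varrho_n$, where $C_0$ is an absolute constant.*

In particular, $R_n^{\rm lin}/R_n\to1$ along every sequence of designs with $\varrho_n=o(R_n^{\rm lin})$.

For a design $0\le t_1\le\dots\le t_n\le1$, put $t_0=0$, $I_i=(t_{i-1},t_i]$ for $i<n$, and $I_n=(t_{n-1},1]$. Let $\Delta$ be the largest length of these intervals.

**Corollary 4.1.** *In the wavelet case there are $C,\Delta_0>0$, depending only on $s$ and the basis, such that every design with $\Delta\le\Delta_0$ satisfies (H) and*

$$\varrho_n\le C(\sigma^2+L^2)\Delta,\qquad R_n^{\rm lin}-R_n\le C(\sigma^2+L^2)\Delta.$$

Both results are proved in Section A.2.

**Remark 4.1.** Under (H) alone, $c^*$ cannot be replaced by a smaller constant. Take $\mathcal H_0=\{0\}$ and $|f|^2=(\int f)^2+K\|f-\int f\|_{H^s}^2$. As $K\to\infty$, the ball shrinks in the uniform norm to the constants in $[-L,L]$. The two risks then converge to those of a bounded normal mean.

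**Remark 4.2.** Consider the sequence model $y_k=\beta_k+\epsilon z_k$ with $\sum a_k^2\beta_k^2\le L^2$ and $0<a_k\to\infty$. Lemma A.1 applies to the coordinates retained by Pinsker's filter $(1-\nu a_k)_+$. One takes $\theta_k=a_k\beta_k$, $\kappa=\nu^2$, $\lambda_k=\epsilon^2a_k(1-\nu a_k)/\nu$ and orthogonal $x_k$ of length $1/(\epsilon a_k)$. Then $r_k=\epsilon^2(1-\nu a_k)$. So the maximal risk of Pinsker's filter exceeds the minimax risk by at most $C_0\epsilon^2$, for every such ellipsoid and every $\epsilon$.

## 5. Fast wavelet solution

We now work in the wavelet case and assume that

$$\int_0^{t_i}h(t)\,dt=\frac in,\qquad 0<h_1\le h\le h_2<\infty, \tag{7}$$

for a measurable probability density $h$ on $[0,1]$. In this section and in Section A.3, the positive constants $c,C,n_0$ depend only on $s,L,\sigma,h_1,h_2$ and the basis. Unless stated otherwise, $h$ may depend on $n$.

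For $y\in\mathbb R^n$ let $Sy=\sum_iy_i\mathbf 1_{I_i}$. Put

$$N=\lfloor\tfrac12\log_2n\rfloor,\qquad v_{j,k}=\sum_{i=1}^n\Big(\int_{I_i}\psi_{j,k}\Big)^2,\qquad v_j=\sum_kv_{j,k}.$$

Let $\nu_n$ attain the minimum

$$\Theta_n=\min_{\nu\ge2^{-Ns}}\Big\{L^2\nu^2+\sigma^2\sum_{j=J}^{N-1}(1-\nu2^{js})_+^2v_j\Big\}. \tag{8}$$

With $\hat\mu$ the least squares fit to the data in $V_J$, define

$$\check f=\hat\mu+\mathcal WS(Y-T\hat\mu),\qquad \mathcal W=P_J+\sum_{j\ge J}(1-\nu_n2^{js})_+(P_{j+1}-P_j). \tag{9}$$

Like the estimator of [2], $\check f$ shrinks empirical wavelet coefficients level by level. The coefficients are formed by integration over the design intervals, as in [3], and the weights are those of Pinsker [19].

Let $\omega(h,\delta)=\sup_{0<u\le\delta}\|h(\cdot+u)-h\|_{L_2[0,1-u]}$. Recall that $D=n^{1/(2s+1)}$, and put

$$\tau_n=\sum_{j\ge0:\ 2^j\le D}2^j\omega(h,2^{-j})^2.$$

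For fixed $h$ we always have $\tau_n=o(D)$, and $\tau_n$ is bounded exactly when $h\in H^{1/2}[0,1]$. In operation counts, one evaluation of a scaling function or of its primitive counts as one operation.

**Theorem 5.1.** *In the wavelet case, assume (7) and $n\ge n_0$. The wavelet coefficients of $\check f$ can be computed in $O(n)$ operations. Moreover $\Theta_n\asymp n^{-2s/(2s+1)}$, and*

$$\Theta_n-\frac{C(1+\tau_n)}n\le R_n\le\sup_{f\in\mathcal F}\mathrm{MISE}(\check f,f)\le\Theta_n+\frac Cn. \tag{10}$$

*If $h$ is fixed, then as $n\to\infty$*

$$\sup_{f\in\mathcal F}\mathrm{MISE}(\check f,f)\sim R_n\sim\min_{\nu>0}\Big\{L^2\nu^2+\frac{\sigma^2}n\int_0^1\frac{dt}{h(t)}\sum_{j\ge J}2^j(1-\nu2^{js})_+^2\Big\}. \tag{11}$$

*If in addition $h\in H^{1/2}[0,1]$, both $R_n$ and the maximal risk of $\check f$ equal $\Theta_n+O(1/n)$.*

The factor $\int1/h$ in (11) is familiar from random design regression [10]; the main content of the theorem is the remainder in (10). The assumption $h\in H^{s-1}$ of [2] implies $h\in H^{1/2}$ when $s\ge3/2$.

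**Theorem 5.2.** *In the wavelet case, assume (7) and $n\ge n_0$. Then*

$$\frac cn\le R_n^{\rm lin}-R_n\le\frac Cn.$$

*The gain $c/n$ is achieved by an estimator that is a cubic polynomial in the data.*

Section A.3 contains both proofs.

## 6. Conclusions

Under (H), a BLUP with a suitably chosen covariance is within a factor $1.25$ of the minimax risk, whatever the design and the sample size. In the wavelet case with a design satisfying (7), its excess risk is of exact order $1/n$. An estimator of cost $O(n)$ has an excess of the same order when the design density is fixed and lies in $H^{1/2}$.

All our estimators use $s$, $L$ and $\sigma$, and we make no claim about adaptation. We do not give a fast algorithm for $f^*$ itself, and we do not determine whether $n(R_n^{\rm lin}-R_n)$ converges.

## Appendix A

### A.1. Proof of the result in Section 3

**Proof of Theorem 3.1.** A linear estimator is an operator $A:\mathbb R^n\to L_2$. Its maximal risk is infinite unless $AT\mu=\mu$ for all $\mu\in\mathcal H_0$. Under that constraint it equals

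$$\Psi(A)=L^2\|(I-AT)|_{\mathcal H_1}\|^2+\sigma^2\|A\|_{\rm HS}^2.$$

The constraint defines a nonempty closed affine subspace of the Hilbert–Schmidt operators. Since $\Psi$ is continuous and strongly convex, it has a unique minimizer $A$ there.

The operator $B:\mathcal H_1\to L_2$ is compact. It is nonzero, because $\mathcal H_1$ contains a nonzero function that vanishes on the design. So $\kappa>0$ is an isolated eigenvalue of $B^*B$, with a finite-dimensional eigenspace $\mathcal N$. The admissible perturbations of $A$ are the operators $\dot A=\dot A\Pi$. By first order perturbation of this eigenvalue, the right derivative of $u\mapsto\Psi(A+u\dot A)$ at zero is

$$2\sigma^2\langle A\Pi,\dot A\rangle_{\rm HS}-2L^2\min_{e\in\mathcal N,\,|e|=1}\langle Be,\dot ATe\rangle.$$

It is nonnegative for every admissible $\dot A$. By separation, $\sigma^2A\Pi$ therefore lies in the compact convex hull of the operators

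$$y\mapsto L^2\langle\Pi Te,y\rangle Be,\qquad e\in\mathcal N,\ |e|=1.$$

The corresponding convex combination of the operators $L^2e\otimes e$ is positive semidefinite on $\mathcal N$ and has trace $L^2$. Let $\lambda_l$ be its positive eigenvalues and $e_l$ associated orthonormal eigenvectors. This gives the second identity in (5). The first identity, and the orthonormality of the $b_l$, follow from $B^*Be_l=\kappa e_l$ and $B\mathcal H_0=\{0\}$. This proves (ii). Substituting (5) in $\Psi(A)$ gives $R_n^{\rm lin}=r_0+\sum_lr_l$.

Note that $A(I-\Pi)y$ is the element $\mu\in\mathcal H_0$ with $T\mu=(I-\Pi)y$. Put

$$g_l=e_l-A(I-\Pi)Te_l,\qquad X=(x_1,\dots,x_M),\qquad \Lambda=\operatorname{diag}(\lambda_l).$$

Then $g_l-e_l\in\mathcal H_0$, $Tg_l=\sigma x_l$ and $g_l=Be_l+\sigma A\Pi x_l$. By (5),

$$\sum_l\theta_lg_l=\sqrt\kappa\sum_l\big((I+\Lambda X^\top X)\theta\big)_lb_l. \tag{12}$$

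For $f=\mu'+\sum_l\theta_lg_l$ with $\mu'\in\mathcal H_0$, criterion (4) equals

$$\sigma^{-2}\|(I-\Pi)Y-T\mu'\|^2+\|\sigma^{-1}\Pi Y-X\theta\|^2+\theta^\top\Lambda^{-1}\theta.$$

It is minimal at $\mu'=A(I-\Pi)Y$ and $\hat\theta=\sigma^{-1}(\Lambda^{-1}+X^\top X)^{-1}X^\top Y$. By (5) and (12), $\sum_l\hat\theta_lg_l=A\Pi Y$. This proves (i).

Since $\lambda_l\le L^2$,

$$\frac{|AY|^2}{L^2}+\frac{\|TAY\|^2}{\sigma^2}\le\hat\theta^\top(\Lambda^{-1}+X^\top X)\hat\theta+\frac{\|(I-\Pi)Y\|^2}{\sigma^2}\le\frac{\|Y\|^2}{\sigma^2}.$$

With (3), this gives $\sigma^2\|A\|^2\le\varrho_n$. Finally, (12) shows that $\|g_l\|^2\ge\kappa(1+\lambda_l\|x_l\|^2)^2$. The denominator in (3) at $g_l$ is at most $\lambda_l^{-1}+\|x_l\|^2$. Hence $r_l\le\varrho_n$. $\square$

### A.2. Proofs of the results in Section 4

Part (a) of the next lemma uses the hyperrectangle priors of [9]. Part (b) uses a Gaussian vector projected onto a sphere. Spherical priors are classical for the Euclidean ball in white noise; see for example [15]. The transfer of derivatives from the prior to the noise is modelled on the Stein kernel representation of the score in [16].

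**Lemma A.1.** *Let $x_1,\dots,x_M\in\mathbb R^n$, let $\lambda_l>0$ have sum $L^2$, and put $d_l=\lambda_l(1+\lambda_l\|x_l\|^2)$. For a random vector $\theta\in\mathbb R^M$ independent of $\varepsilon\sim N(0,I_n)$, define*

$$Z=\sum_l\theta_lx_l+\varepsilon,\qquad W_l=\theta_l-\lambda_l\langle x_l,\varepsilon\rangle,\qquad \mathcal V=\sum_{l=1}^M\mathbb E\operatorname{Var}(W_l\mid Z).$$

*Each of the following inequalities holds for some law of $\theta$ carried by $\{\|\theta\|\le L\}$:*

$$\text{(a)}\quad\mathcal V\ge\frac1{c^*}\sum_ld_l,\qquad\qquad\text{(b)}\quad\mathcal V\ge\sum_ld_l-C_0\max_ld_l.$$

*Here $C_0$ is an absolute constant.*

**Proof.** (a) Take the $\theta_l$ independent. Give $\theta_l$ the least favourable law on $[-\sqrt{\lambda_l},\sqrt{\lambda_l}]$ for the observation $\theta_lx_l+\varepsilon$. If $x_l=0$, take the symmetric law on the two endpoints. Let $\theta_{-l}$ denote the other coordinates. Substituting $\varepsilon=Z-\sum_k\theta_kx_k$ shows that $W_l-(1+\lambda_l\|x_l\|^2)\theta_l$ is a function of $(Z,\theta_{-l})$. By Section 2.3,

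$$\mathbb E\operatorname{Var}(W_l\mid Z)\ge(1+\lambda_l\|x_l\|^2)^2\,\mathbb E\operatorname{Var}(\theta_l\mid Z,\theta_{-l})\ge\frac{d_l}{c^*}.$$

(b) All constants in this part are absolute.

*Step 1: the prior.* Let $w=\max_l\lambda_l\le L^2$. Append eight auxiliary coordinates with $\lambda_l=w$ and $x_l=0$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{M+8})$. For $\xi\sim N(0,\Lambda)$ put

$$\alpha=\|\xi\|,\qquad\beta=\|\Lambda\xi\|,\qquad u=\Lambda\xi/\beta,\qquad\theta=L\xi/\alpha.$$

The prior is the law of the first $M$ coordinates of $\theta$. We have

$$\mathbb E(\alpha^2-L^2)^2=2\operatorname{tr}\Lambda^2+64w^2\le82wL^2. \tag{13}$$

Also $\|\theta-\xi\|=|\alpha-L|\le|\alpha^2-L^2|/L$. Hence $\sum_{l>M}\mathbb E\theta_l^2\le2(8w+82w)$, and

$$\sum_{l\le M}\mathbb EW_l^2\ge\sum_{l\le M}d_l-180w. \tag{14}$$

It remains to bound the second moments of the conditional means $\mathbb E[W_l\mid Z]$.

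*Step 2: integration by parts along spheres.* Let $g$ be bounded and measurable, and put $F(\vartheta)=\mathbb E\,g(\sum_l\vartheta_lx_l+\varepsilon)$. The function $F$ is smooth and bounded, with bounded derivatives

$$\partial_lF(\vartheta)=\mathbb E\Big[\langle x_l,\varepsilon\rangle\,g\Big(\sum_k\vartheta_kx_k+\varepsilon\Big)\Big]. \tag{15}$$

Thus $\mathbb E[W_lg(Z)]=\mathbb E[\theta_lF(\theta)-\lambda_l\partial_lF(\theta)]$.

Let $\delta_l$ be the $l$th coordinate vector, and write

$$\lambda_l\delta_l=a_l+u_l\Lambda u,\qquad a_l=\Lambda(\delta_l-u_lu).$$

The vector field $a_l$ satisfies $\langle a_l,\xi\rangle=0$. Consequently

$$\langle a_l,(\nabla F)(\theta)\rangle=\Big\langle a_l,\nabla_\xi\Big\{\frac\alpha LF(L\xi/\alpha)\Big\}\Big\rangle.$$

The field $a_l$ is bounded with derivatives $O(1/\alpha)$, the function in braces is Lipschitz, and the dimension is at least nine. Gaussian integration by parts is therefore valid, and gives

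$$\mathbb E\langle a_l,(\nabla F)(\theta)\rangle=\mathbb E\Big[\frac\alpha LF(\theta)\big(\langle\Lambda^{-1}\xi,a_l\rangle-\operatorname{div}a_l\big)\Big].$$

From $u_l\Lambda u=\lambda_l\xi_l\Lambda^2\xi/\beta^2$ we compute

$$\operatorname{div}(u_l\Lambda u)=\frac{u_l}\beta\big(\lambda_l^2+\operatorname{tr}\Lambda^2-2u^\top\Lambda^2u\big).$$

Hence $\langle\Lambda^{-1}\xi,a_l\rangle-\operatorname{div}a_l=\xi_l-\eta_l$, where

$$\eta=\frac{\chi u-(I-2uu^\top)\Lambda^2u}\beta,\qquad\chi=\xi^\top\Lambda\xi-\operatorname{tr}\Lambda^2.$$

We treat the remaining field $u_l\Lambda u$ by (15). The result is $\mathbb E[W_lg(Z)]=\mathbb E[U_lg(Z)]$, with

$$U=\Big(1-\frac{\alpha^2}{L^2}\Big)\theta+\frac\alpha L\eta-\Big\langle\sum_k\lambda_ku_kx_k,\varepsilon\Big\rangle u. \tag{16}$$

Since $g$ is arbitrary, $\mathbb E[W_l\mid Z]=\mathbb E[U_l\mid Z]$.

*Step 3: the three terms of (16).* By (13), the first term has mean squared norm at most $82w$.

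The law of $u$ is invariant under sign changes of its coordinates, and $\|u\|=1$. So the third term has mean squared norm

$$\sum_k\lambda_k^2\|x_k\|^2\,\mathbb Eu_k^2\le\max_{k\le M}d_k.$$

For the second term, $I-2uu^\top$ is orthogonal, so $\|\eta\|\le(|\chi|+w^2)/\beta$. Put $m_3=\operatorname{tr}\Lambda^3\ge9w^3$, and write $\beta^2=\sum_k\lambda_k^3z_k^2$ with independent standard normal $z_k$. For $p=1,2$, integration by parts gives

$$\mathbb E\beta^{2-2p}=m_3\mathbb E\beta^{-2p}-2p\,\mathbb E\Big[\beta^{-2p-2}\sum_k\lambda_k^6z_k^2\Big]\ge(m_3-2pw^3)\mathbb E\beta^{-2p}.$$

These moments are finite because the dimension is at least nine. It follows that $\mathbb E\beta^{-4}\le3/m_3^2$.

Next, $\mathbb E\chi^2=2\operatorname{tr}\Lambda^4\le2wm_3$, $w^4\le wm_3$ and $\mathbb E\alpha^2\le9L^2$. Moments of Gaussian polynomials of degree two are equivalent, with constants independent of the dimension. Hölder's inequality now gives

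$$\Big(\mathbb E\Big\|\frac\alpha L\eta\Big\|^2\Big)^{1/2}\le\big(\mathbb E(\alpha/L)^8\big)^{1/8}\big(\mathbb E(|\chi|+w^2)^8\big)^{1/8}\big(\mathbb E\beta^{-4}\big)^{1/4}\le C\sqrt w.$$

Since $w\le\max_{l\le M}d_l$, we obtain $\mathbb E\|U\|^2\le C\max_{l\le M}d_l$. By Jensen's inequality, $\mathcal V\ge\sum_{l\le M}\mathbb EW_l^2-\mathbb E\|U\|^2$. Together with (14), this proves (b). $\square$

**Proof of Theorem 4.1.** If the component of $f$ in $\mathcal H_1$ is $\sum_l\theta_le_l$, then (5) gives

$$f-f^*=\sqrt\kappa\sum_lW_lb_l-\sigma A(I-\Pi)\varepsilon,\qquad\Pi Y=\sigma\Pi Z, \tag{17}$$

with $W_l$ and $Z$ as in Lemma A.1. By (12) the $b_l$ belong to $\mathcal H$, so the first identity holds pointwise.

In model (6), $\mathbb E[W_l\Pi Z]=\lambda_lx_l-\lambda_lx_l=0$. The prediction error is therefore centred and uncorrelated with $\Pi Y$. Two linear unbiased predictors differ by a linear function of $\Pi Y$. This proves (i).

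For the lower bounds, let $\theta$ have any law carried by $\{\|\theta\|\le L\}$. Independently, choose $\mu\in\mathcal H_0$ with $T\mu\sim N(0,K(I-\Pi))$. Then $f=\mu+\sum_l\theta_lg_l$ belongs to $\mathcal F$.

The pairs $(\mu,(I-\Pi)Y)$ and $(\theta,\Pi Y)$ are independent. The Bayes risk for $f$ is thus the sum of the Bayes risks for $\mu$ and for $\sum_l\theta_lg_l$. The first equals $r_0K/(K+\sigma^2)$. For the second, (17) gives

$$\sum_l\theta_lg_l=A\Pi Y+\sqrt\kappa\sum_lW_lb_l.$$

Since the $b_l$ are orthonormal, this Bayes risk equals $\kappa\sum_l\mathbb E\operatorname{Var}(W_l\mid\Pi Z)$, which is at least $\kappa\mathcal V$. Letting $K\to\infty$, we get

$$R_n\ge r_0+\kappa\mathcal V.$$

As $r_l=\kappa d_l$, assertions (ii) and (iii) follow from Lemma A.1 and Theorem 3.1(iii). $\square$

**Lemma A.2.** *In the wavelet case, for every design, every $j\ge J$ and every $g\in V_j$,*

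$$\|g-STg\|\le C\min\{2^j\Delta,(2^j\Delta)^{1/2}\}\|g\|. \tag{18}$$

*For $m\ge J$, $f\in\mathcal H$ and $f_1=f-P_mf$,*

$$\|f_1\|\le2^{-ms}|f_1|,\qquad\|f_1-STf_1\|\le C(2^m\Delta)^{1/2}2^{-ms}|f_1|. \tag{19}$$

*The constant depends only on $s$ and the basis.*

**Proof.** The Cauchy–Schwarz inequality on each $I_i$ gives $\|g-STg\|\le\Delta\|g'\|\le C2^j\Delta\|g\|$. The intervals $I_i$ with $t_i\in\operatorname{supp}\varphi_{j,k}$ have total length at most $C(2^{-j}+\Delta)$. The supports have bounded overlap, so $\|STg\|^2\le C(1+2^j\Delta)\|g\|^2$. These two bounds prove (18).

The first bound in (19) is immediate. For the second, apply (18) to $(P_{j+1}-P_j)f$, whose norm is at most $2^{-js}|f_1|$, and sum over $j\ge m$. Since $s>1/2$, the wavelet series converges uniformly and the bounds form a convergent geometric series. $\square$

**Proof of Corollary 4.1.** Apply Lemma A.2 with $j=m=J$. Since $\|Sy\|^2\le\Delta\|y\|^2$,

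$$\|f\|\le\Delta^{1/2}\|Tf\|+C\Delta\|f\|+C\Delta^{1/2}|f|.$$

For small $\Delta$ this yields $\|f\|^2\le C\Delta(\|Tf\|^2+|f|^2)$. So $T$ is injective on $V_J$ and $\varrho_n\le C(\sigma^2+L^2)\Delta$. Theorem 4.1(iii) completes the proof. $\square$

### A.3. Proofs of the results in Section 5

Under (7), all the $I_i$ have length of order $1/n$, so $\|Sy\|^2\asymp\|y\|^2/n$. For $n\ge n_0$ and $2^J\le2^m\le\sqrt n$, Lemma A.2 then gives

$$\|Tg\|^2\asymp n\|g\|^2\quad(g\in V_m),\qquad\|T(f-P_mf)\|\le C\sqrt n\,2^{-ms}|f|. \tag{20}$$

We will use repeatedly that $D^{-2s}=D/n$ and $D=o(\sqrt n)$.

**Proof of Theorem 5.1.**

*Step 1: the variances.* Let $\bar h$ equal the average of $h$ on each $I_i$, namely $1/(n\operatorname{length}(I_i))$. For $J\le j<N$ put $u_{j,k}=\|T\psi_{j,k}\|^{-2}$. Write $\psi=\psi_{j,k}$, and let $\bar\psi$ be its average on each $I_i$. Then

$$nv_{j,k}=\int\frac{\bar\psi^2}{\bar h},\qquad\frac1{nu_{j,k}}=\int(ST\psi)^2\,\bar h.$$

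Both $\bar\psi$ and $ST\psi$ are within $C2^j/n$ of $\psi$ in $L_2$. With $a=\int\psi^2\bar h\in[h_1,h_2]$, we obtain

$$nv_{j,k}=\int\frac{\psi^2}{\bar h}+O(2^j/n),\qquad nu_{j,k}=\frac1a+O(2^j/n). \tag{21}$$

In particular $u_{j,k}\asymp v_{j,k}\asymp1/n$. Moreover,

$$0\le\int\frac{\psi^2}{\bar h}-\frac1a=\int\psi^2\frac{(\bar h-a)^2}{a^2\bar h}\le C\int\psi^2(\bar h-h)^2+C\iint\psi^2(t)\psi^2(t')(h(t)-h(t'))^2\,dt\,dt'.$$

We have $\|\bar h-h\|\le C\omega(h,1/n)$ and $\sum_k\psi_{j,k}^2\le C2^j$. The kernel $\sum_k\psi_{j,k}^2(t)\psi_{j,k}^2(t')$ is at most $C4^j$, and it vanishes for $|t-t'|>C2^{-j}$. Summing over $k$ gives

$$\sum_k|v_{j,k}-u_{j,k}|\le\frac Cn\Big(2^j\omega(h,2^{-j})^2+\frac{4^j}n\Big). \tag{22}$$

In the same way, compare $\int\psi_{j,k}^2/h$ with the average of $1/h$ over $[k2^{-j},(k+1)2^{-j}]$. With (21), this gives

$$\Big|n2^{-j}v_j-\int_0^1\frac1h\Big|\le C\Big(\omega(h,2^{-j})+\frac{2^j}n\Big). \tag{23}$$

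For small $\nu\ge2^{-Ns}$, the expression minimized in (8) is of order $\nu^2+\nu^{-1/s}/n$. It follows that $\nu_n\asymp D^{-s}$ and $\Theta_n\asymp D^{-2s}$.

Let $\nu'$ and $\Theta_n'$ be the minimizer and the minimum of (8) with $u_{j,k}$ in place of $v_{j,k}$. Again $\nu'\asymp D^{-s}$, so $\nu'$ is an interior minimizer for $n\ge n_0$. Only levels with $2^j\le CD$ contribute at $\nu'$, and (22) yields

$$\Theta_n\le\Theta_n'+C(1+\tau_n)/n. \tag{24}$$

*Step 2: the lower bound.* Put

$$\pi_{j,k}=\sigma^2u_{j,k}\Big(\frac1{\nu'2^{js}}-1\Big)_+,\qquad f=\sum_{j,k}\pm\sqrt{\pi_{j,k}}\,\psi_{j,k},$$

with independent symmetric signs. The first order condition for $\nu'$ says exactly that $|f|=L$.

For a linear estimator, the coefficient of $\psi_{j,k}$ has the form $\langle z,Y\rangle$. Its mean squared error, averaged over the signs, is at least

$$\pi_{j,k}(1-\langle z,T\psi_{j,k}\rangle)^2+\sigma^2\|z\|^2\ge\frac{\pi_{j,k}\sigma^2u_{j,k}}{\pi_{j,k}+\sigma^2u_{j,k}}=\sigma^2u_{j,k}(1-\nu'2^{js})_+.$$

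By the same first order condition, these lower bounds sum to $\Theta_n'$. Thus $R_n^{\rm lin}\ge\Theta_n'$. Corollary 4.1 and (24) give the first inequality in (10).

*Step 3: the upper bound.* Adding an element of $V_J$ to $f$ does not change $\check f-f$, so we may suppose that $P_Jf=0$. Then $\|f\|_\infty\le C$, and (20) gives $\mathbb E\|\hat\mu\|^2\le C$. By (18), the difference

$$\check f-\mathcal WSY=\mathcal W(\hat\mu-ST\hat\mu)$$

has mean squared norm at most $C/n^2$. It is therefore enough to bound the risk of $\mathcal WSY$. The integrated variance of this estimator is at most $\Theta_n-L^2\nu_n^2+C/n$, where the last term accounts for the scaling coefficients.

For the bias, let $m$ be the least integer with $2^{-ms}\le\nu_n/2$, so that $2^m\asymp D$. Put $f_0=P_mf$ and $f_1=f-f_0$. By the definition of $\mathcal W$,

$$\|(I-\mathcal W)f\|^2\le\nu_n^2L^2-\tfrac34\nu_n^2|f_1|^2.$$

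Applying (18) level by level to $f_0$, and (19) to $f_1$, we get

$$E_0:=\|f_0-STf_0\|\le\frac{C\sqrt D}n,\qquad E_1:=\|f_1-STf_1\|\le C\sqrt{D/n}\;\nu_n|f_1|.$$

Since $\|\mathcal W\|\le1$, the squared bias is at most

$$\nu_n^2L^2-\tfrac34\nu_n^2|f_1|^2+2\nu_nL(E_0+E_1)+(E_0+E_1)^2.$$

Here $2\nu_nLE_1\le\frac34\nu_n^2|f_1|^2+C\nu_n^2D/n$. Because $\nu_n^2D\le C$, the squared bias is at most $\nu_n^2L^2+C/n$. This completes the proof of (10).

For fixed $h$, (23) shows that the expressions minimized in (8) and (11) differ by $o(D/n)$, uniformly in $\nu\ge cD^{-s}$. Both minimizers lie in that range. As $\tau_n=o(D)$, (11) follows from (10). The last assertion of the theorem follows because $\tau_n$ is bounded for $h\in H^{1/2}$.

*Step 4: the cost.* The fit $\hat\mu$ has a fixed number of parameters and costs $O(n)$. Only $O(n)$ of the integrals $\int_{I_i}\varphi_{N,k}$ are nonzero. They give the level $N$ scaling coefficients of $S(Y-T\hat\mu)$. They also give the matrix $G_N$, where

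$$(G_j)_{k,k'}=\sum_i\int_{I_i}\varphi_{j,k}\int_{I_i}\varphi_{j,k'}.$$

For $j\le N$ these matrices have bounded bandwidth. The refinement filter produces $G_j$ from $G_{j+1}$ in $O(2^j)$ operations, and $v_j=\operatorname{tr}G_{j+1}-\operatorname{tr}G_j$. Problem (8) is piecewise quadratic with $O(\log n)$ pieces. One fast wavelet transform finishes the computation. $\square$

**Proof of Theorem 5.2.** The upper bound is Corollary 4.1. For the lower bound we add a small polynomial correction to $f^*$ and evaluate its effect by Gaussian integration by parts, in the manner of Stein [20].

*Step 1: orders of magnitude.* Theorem 5.1 gives $R_n^{\rm lin}\le CD/n$. Hence $\kappa\le CD^{-2s}$ and $\|A\|_{\rm HS}^2\le CD/n$.

Suppose that $j\ge J$, $2^{j+1}\le\sqrt n$ and $\sqrt\kappa\,2^{js}\le1/2$. Then $\|AT\psi_{j,k}\|\ge1/2$ for every $k$, and (20) gives

$$2^j/4\le\sum_k\|AT\psi_{j,k}\|^2\le Cn\|A\|_{\rm HS}^2\le CD.$$

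This is impossible when $2^j$ is a sufficiently large constant multiple of $D$. So $\kappa\ge cD^{-2s}$. With Theorem 3.1(iii) and $\varrho_n\le C/n$, we have

$$\kappa\asymp D^{-2s},\qquad\max_l\lambda_l\le C/D,\qquad\|A\|\le C/\sqrt n. \tag{25}$$

*Step 2: a pilot estimator.* For $2^J\le2^m\le\sqrt n$, let $Q:\mathbb R^n\to V_m$ be the least squares map. By (20), $\|Qy\|\le C\|y\|/\sqrt n$. With $f_1=f-P_mf$, we have $f-QTf=f_1-QTf_1$ and $\|T(f-QTf)\|\le\|Tf_1\|$. By (19), (20) and (25),

$$\|B(f-QTf)\|\le C_12^{-ms}|f|,$$

where $C_1$ does not depend on $m$. Fix the least $m$ with $C_12^{-ms}\le\sqrt\kappa/2$. Then $2^m\asymp D$, which is in the permitted range for $n\ge n_0$.

Let $\mathcal K=B^*B/\kappa$, where $B^*$ is the adjoint of $B|_{\mathcal H_1}$. This operator vanishes on $\mathcal H_0$ and satisfies $0\le\mathcal K\le I$ on $\mathcal H_1$. The operator $\mathcal K_1=\mathcal K(I-QT)$ has norm at most $1/2$ on $\mathcal H_1$. Define

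$$\hat y=(I-\mathcal K_1)^{-1}\mathcal KQY\in\mathcal H_1,\qquad y=\mathbb E\hat y.$$

The statistic $\hat y$ is unchanged when an element of $T\mathcal H_0$ is added to $Y$, so it depends only on $\Pi Y$. The error $f-f^*$ is likewise unchanged when an element of $\mathcal H_0$ is added to $f$. We may therefore assume that $f\in\mathcal F\cap\mathcal H_1$. Then

$$f-y=(I-\mathcal K_1)^{-1}(I-\mathcal K)f. \tag{26}$$

In particular $y=e_l$ when $f=e_l$. The map $f\mapsto y$ has rank at most $2^m$, so $M\le2^m$ and

$$\sum_l\lambda_l^2\ge L^4/M\ge c/D. \tag{27}$$

The covariance operator $\Gamma$ of $\hat y$ in $\mathcal H_1$ has rank at most $2^m$. Since $|g|\le2^{ms}\|g\|$ on $V_m$, it satisfies

$$\|\Gamma\|\le C/D,\qquad\operatorname{tr}\Gamma\le C,\qquad\operatorname{tr}\Gamma^2\le C/D. \tag{28}$$

Put

$$\zeta=L^2-\|Bf\|^2/\kappa=(L^2-|f|^2)+[(I-\mathcal K)f,f]\in[0,L^2].$$

Then $\mathrm{MISE}(f^*,f)=R_n^{\rm lin}-\kappa\zeta$. By (26), $|f-y|\le2\sqrt\zeta$, and so $|y|\le3L$.

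*Step 3: the correction.* Let $P$ be the orthogonal projector of $\mathcal H_1$ onto the span of the $e_l$. Put $\mathcal G=2I-P$, and regard $\Lambda$ as the operator $\sum_l\lambda_le_l\otimes e_l$. Define

$$p=|Py|^2-L^2,\qquad q=|y|^2-L^2,\qquad F(y)=(2q-p)Py+2\Lambda y.$$

Step 2 gives $|q|\le C\sqrt\zeta$. Since $2q-p=[y,\mathcal Gy]-L^2$, the cubic statistic

$$\gamma=\big([\hat y,\mathcal G\hat y]-\operatorname{tr}(\mathcal G\Gamma)-L^2\big)P\hat y+2\Lambda\hat y-2P\Gamma\mathcal G\hat y$$

has expectation $F(y)$.

The scalar factor in its first term is a Gaussian polynomial of degree two. It has mean $2q-p$ and, by (28), variance at most $C/D$. Also $\mathbb E|\hat y|^4\le C$. The Cauchy–Schwarz inequality and equivalence of moments, with (25) and (28), give

$$\mathbb E|\gamma|^2\le C\big(\zeta+(p-q)^2+1/D\big). \tag{29}$$

For a constant $\epsilon>0$ to be chosen, set $f^\sharp=f^*-\epsilon B\gamma$. Let $\theta_l,y_l,\gamma_l,F_l$ be the coordinates of $f,y,\gamma,F$ along $e_l$, and put $W_l=\theta_l-\lambda_l\langle x_l,\varepsilon\rangle$. By (5),

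$$\langle f-f^*,b_l\rangle=\sqrt\kappa\,W_l-\sigma\langle A(I-\Pi)\varepsilon,b_l\rangle.$$

The last term is centred and independent of $\gamma$. As $B\gamma=\sqrt\kappa\sum_l\gamma_lb_l$, we obtain

$$\mathrm{MISE}(f^\sharp,f)=R_n^{\rm lin}+\kappa\Big(-\zeta+2\epsilon\sum_l\mathbb E[W_l\gamma_l]+\epsilon^2\mathbb E|\gamma|^2\Big). \tag{30}$$

*Step 4: the cross term.* Shifting $\varepsilon$ by $ux_l$ shifts $Y$ by $uTg_l$, and hence shifts $\hat y$ by $ue_l$. Differentiating $\mathbb E\gamma_l$ at $u=0$ gives $\mathbb E[\langle x_l,\varepsilon\rangle\gamma_l]=\partial_{e_l}F_l(y)$. Now

$$F_l=y_l(2q-p+2\lambda_l),\qquad\partial_{e_l}F_l=2q-p+2\lambda_l+2y_l^2.$$

Using $\sum_l\lambda_l=L^2$, we find

$$\sum_l\mathbb E[W_l\gamma_l]=p(2q-p)-2\sum_l\lambda_l^2+[f-y,F(y)].$$

The first term equals $q^2-(p-q)^2$. The last term is at most

$$C\sqrt\zeta\,\big(\sqrt\zeta+|p-q|+1/D\big)\le C\zeta+\tfrac12(p-q)^2+D^{-2}.$$

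By (27), for $n\ge n_0$,

$$\sum_l\mathbb E[W_l\gamma_l]\le C\zeta-\tfrac12(p-q)^2-c/D. \tag{31}$$

Insert (29) and (31) in (30). For a sufficiently small constant $\epsilon$, the coefficients of $\zeta$ and of $(p-q)^2$ are nonpositive, and the coefficient of $1/D$ is negative. By (25),

$$\sup_{f\in\mathcal F}\mathrm{MISE}(f^\sharp,f)\le R_n^{\rm lin}-\frac{c\kappa}D\le R_n^{\rm lin}-\frac{c'}n.\qquad\square$$
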